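# A sharp condition for the optimality and safety of triage algorithms with multiple radiologists and exponential reading times

Claude

*Autonomous unpublished manuscript*

## Abstract

A computer-aided triage and notification (CADt) device reorders a radiology reading queue using an imperfect prediction of disease. Its benefit is usually computed for one stationary clinic at a time. We determine when the benefit is guaranteed for every arrival pattern. Reading times are exponential, with a mean that depends on the hidden disease status.

Suppose that diseased images take at least as long to read, on average, as non-diseased images. For any fixed number of radiologists, we prove that opening the highest-risk image first stochastically minimizes the number of unfinished diseased images at every time, among rules that neither interrupt nor idle. Under this rule, one device is at least as good as another in every clinic and at every time exactly when its receiver operating characteristic (ROC) curve is nowhere lower. A preemptive version of the rule is optimal with emergent cases and shifts.

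The reading-time condition is sharp. If diseased images are quicker to read, then every better-than-chance binary device with sensitivity below one increases the mean wait of diseased patients by an arbitrarily large factor in some large clinic with time-varying arrivals.

## 1 Introduction

CADt devices move images suspected of time-critical disease forward in a radiologist's reading list. True positives gain time, while false negatives lose it. Thompson et al. (2023) measured the net effect by $\delta W_D$, the change in the mean wait of diseased images relative to first-in, first-out (FIFO) reading. They computed it under stationary Poisson arrivals, for one radiologist with disease-dependent reading rates and for two radiologists with equal rates. The multi-device calculations of Mastrianni et al. (2025) assume one radiologist.

A device, however, is evaluated once and then used in many clinics. Does it help diseased patients in all of them? Does a better ROC curve always mean more time saved? Could another reading rule make better use of the same output? With several radiologists and unequal reading rates, reordering changes how much radiologists idle. The conservation laws that simplify the single-server case then fail.

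The closest work on priorities under imperfect information concerns one server. Argon and Ziya (2009) analyze highest-signal-first service and compare signals under Poisson arrivals. Cho, Henderson, and Shmoys (2022) find an optimal rule for a batch of unit-length radiology cases. Lee, Namkoong, and Zeng (2024) prove heavy-traffic optimality of an index rule.

For parallel servers, Chang et al. (1992) prove that the preemptive $c\mu$ rule is optimal for *observed* exponential types when it serves the longest jobs first. Our reading-time condition is the analogue of theirs. Pinedo and Weiss (1979) minimize the makespan of a batch of exponential mixtures on two machines. Weber (1982) proves preemptive makespan results for log-convex densities.

Our main result, Theorem 2, is an exact optimality theorem that combines hidden types, any number of servers, arbitrary arrivals, and non-preemptive service. We know of no earlier result covering this combination. Theorem 1 shows that even partial use of a device is safe, and Theorem 3 adapts Weber's approach to interruptions and changing staffing. Theorem 4 identifies the resulting order on devices. These four theorems assume that diseased images are not quicker to read. Theorem 5 shows that harm is unbounded without that assumption, and Theorem 6 gives the exact limit on safe interruption.

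## 2 Parameters

The clinical setting is described as follows.

- $c=N_{\rm rad}$ is the number of radiologists. The clinic starts empty.
- Arrival times are arbitrary, with finitely many arrivals in each bounded interval. Batches are allowed.
- Image $i$ has a *risk* $p_i\in[0,1]$. The arrival times, risks, and staffing form the *schedule*. Given the schedule, the images are independently diseased ($D$) with probabilities $p_i$, and otherwise non-diseased ($N$). A random schedule is handled by conditioning on it.
- Given the schedule and the statuses, reading times are independent and exponential, with rate $\mu_D$ or $\mu_N$. We put
$$\nu=\mu_N-\mu_D .$$
Thus $\nu\ge0$ means that diseased images take at least as long to read.
- If image $i$ is unfinished after being read for a time $y$, its *current risk* has odds
$$\frac{p_i}{1-p_i}\,e^{\nu y}. \tag{1}$$
- When we speak of a *device*, the pairs (status, output) are independent and identically distributed, with prevalence $\pi\in(0,1)$, and are independent of arrivals and staffing. The risk is the probability of disease given the output. A binary device with sensitivity Se and specificity Sp has two risks, PPV and $1-\text{NPV}$, given by its predictive values. It is *better than chance* if $\text{Se}+\text{Sp}>1$, in which case $\text{PPV}>\pi>1-\text{NPV}$.
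- A *rule* may use the whole schedule, including its future, together with past completions and independent randomization. It makes finitely many changes in bounded time. Interrupted readings resume without loss.
- $X_D(t)$ is the number of diseased images that have arrived and are unfinished at time $t$. We write $X\le_{\rm st}Y$ if $\mathbb E g(X)\le\mathbb E g(Y)$ for every bounded nondecreasing $g$.

Section 3 analyzes three workflow models. Section 4 translates the results into waiting times and ROC curves, and Section 5 shows where the guarantees end.

## 3 Radiologist workflow models

We consider three models.

- **Model I: a reordered list.** The number $c$ is fixed. Arrivals join the end of a list, and the first $c$ images are being read. The rule may interchange adjacent images.
- **Model II: no interruptions.** The number $c$ is fixed. A free radiologist must open a waiting image if there is one, and reads it to completion.
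- **Model III: interruptions, emergent images, and shifts.** At time $t$ the rule may read any set of at most $c(t)$ images, where $c(t)$ is a step function.

Throughout this section $\nu\ge0$. We fix a time $T$ and a bounded nondecreasing $g$, and call $\mathbb E g(X_D(T))$ the *cost*. Models I and II are treated by the standard method of propagating inequalities through a uniformized dynamic program (Lippman 1975).

### 3.1 Model I: a reordered list

#### Model I in the without-CADt scenario

Write the true statuses along the list as a word $w$ in the letters $D,N$. Let $|w|$ be its length, and let $w-i$ be the word with letter $i$ deleted. A number $p$ inside a word denotes an independent letter that is $D$ with probability $p$. For example,
$$V(wp)=pV(wD)+(1-p)V(wN).$$

Put $\Lambda=c\mu_N$. Completions can be generated by a Poisson process of *ticks* with rate $\Lambda$. At most one image finishes at a tick, and an image of status $z$ that is being read does so with probability $\mu_z/\Lambda$. Working backward in time, a tick transforms a cost function $V$ into
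$$(\mathcal TV)(w)=V(w)+\frac1\Lambda\sum_{i\le\min(c,|w|)}\mu_{w_i}\,[V(w-i)-V(w)].$$
A FIFO arrival of risk $p$ transforms it into $(\mathcal A_pV)(w)=V(wp)$.

For words $u,v$, possibly empty, define
$$
\begin{aligned}
\Psi_V(u,v)&=V(uNDv)-V(uDNv),\\
\Phi_V(u,v)&=\mu_NV(uDv)-\mu_DV(uNv)-\nu V(uNDv),\\
\Gamma_V(u)&=V(uN)-V(u).
\end{aligned}
$$
Call $V$ *regular* if the following hold.

- **(R1)** $V(w)$ is unchanged by permuting the first $\min(c,|w|)$ letters.
- **(R2)** $\Psi_V\ge0$.
- **(R3)** $\Phi_V\ge0$.
- **(R4)** $\Gamma_V\ge0$.

Property (R2) says that moving a diseased image forward helps, even after counting its effect on all later images. Property (R3) closes the induction. It is suggested by the fact that a $D$ reading has the same law as an $N$ reading followed, with probability $\nu/\mu_N$, by another $D$ reading.

We need two consequences. First, (R1) and (R2) imply
$$\Phi_V(u,zv)\ge\Phi_V(uz,v)\qquad(|u|\le c-2,\ z\in\{D,N\}). \tag{2}$$
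Indeed, the first two terms on each side agree by (R1). For the third, $V(uNDzv)\le V(uzNDv)$ follows from (R1) if $z=D$ and from (R2) if $z=N$.

Second, a regular $V$ satisfies
$$V(w)\le V(wD). \tag{3}$$
To see this, note that $V(wND)\ge V(wDN)\ge V(wD)$ and $V(wN)\ge V(w)$. Then (R3) gives $\mu_NV(wD)\ge\mu_DV(w)+\nu V(wD)$, which is (3).

**Lemma 1.** *If $\nu\ge0$ and $V$ is regular, then $\mathcal A_pV$ and $\mathcal TV$ are regular.*

*Proof.* For $\mathcal A_pV$, properties (R1)–(R3) are immediate. Property (R4) follows from $V(wz)\le V(wzN)\le V(wNz)$.

Let $U=\mathcal TV$. It inherits (R1). If $|u|\ge c$, only letters of $u$ can finish. In that case $\Psi_U,\Phi_U,\Gamma_U$ are convex combinations of values of $\Psi_V,\Phi_V,\Gamma_V$ respectively.

For $|u|\le c-1$ and $\alpha\le\mu_N$, the operator
$$P_\alpha F(u)=\sum_i\mu_{u_i}F(u-i)+\Big(\Lambda-\alpha-\sum_i\mu_{u_i}\Big)F(u)$$
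has nonnegative coefficients. With $P_\alpha$ acting on $u$, substitution gives
$$
\begin{aligned}
\Lambda\Psi_U(u,v)&=P_{\mu_D}\Psi_V(u,v)+\Phi_V(u,v), &&|u|=c-1,\\
\Lambda\Phi_U(u,v)&=P_{\mu_N}\Phi_V(u,v), &&|u|=c-1,\\
\Lambda\Phi_U(u,\varnothing)&=P_{\mu_N}\Phi_V(u,\varnothing)+\nu\mu_D[V(uND)-V(uN)], &&|u|\le c-2,\\
\Lambda\Gamma_U(u)&=P_{\mu_N}\Gamma_V(u), &&|u|\le c-1.
\end{aligned}
$$
In the first identity, completions outside $u$ contribute
$$\mu_N[V(uDv)-V(uNDv)]-\mu_D[V(uNv)-V(uDNv)]=\Phi_V-\mu_D\Psi_V.$$
In the second they contribute
$$\mu_N\mu_D[V(uNv)-V(uDv)]-\nu\mu_N[V(uDv)-V(uNDv)]=-\mu_N\Phi_V.$$
The third has an extra term because the last letter of $uND$ is also being read. In the fourth, the last letter contributes $-\mu_N\Gamma_V$.

All four right-hand sides are nonnegative, using (3) for the third. This proves (R4). It also proves (R2), because $\Psi_U=0$ for $|u|\le c-2$. We may now apply (2) to $U$. It reduces the remaining cases of (R3) to $|u|=c-1$ or $v=\varnothing$, which are covered above. ∎

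#### Model I in the with-CADt scenario

Call an interchange *justified* if the image that moves forward has current risk at least that of the image it passes.

**Theorem 1.** *In Model I with $\mu_D\le\mu_N$, every rule that makes only justified interchanges satisfies*
$$X_D(T)\le_{\rm st}X_D^{\rm FIFO}(T)$$
*for every $c$, every schedule, and every $T$.*

*Proof.* The function $g(\text{number of }D\text{'s in }w)$ is regular. Indeed, $\Psi=\Gamma=0$ and $\Phi=\mu_D[g(d+1)-g(d)]$, where $d$ counts the $D$'s in $uv$.

Let $V_t(w)$ be the cost starting from the list $w$ at time $t$, with no further interchanges. Conditioning on the tick times and applying Lemma 1 shows that $V_t$ is an average of regular functions. Hence it is regular.

Let rule $k$ follow the given rule through its $k$th interchange and make none afterward. Rule 0 is FIFO. Suppose that interchange $k$ occurs at time $t\le T$ and moves current risk $p$ ahead of current risk $q\le p$. The likelihood of the observed history factors over images. Given that history, the unfinished images therefore have independent statuses with the risks (1). The interchange lowers the conditional cost by an average of the quantities
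$$V_t(uqpv)-V_t(upqv)=(p-q)\Psi_{V_t}(u,v)\ge0.$$
So rule $k$ costs no more than rule $k-1$. Let $k\to\infty$ and use bounded convergence. ∎

The guarantee thus survives when radiologists act on flags late or only some of the time, provided that the moves they do make are justified.

### 3.2 Model II: no interruptions

The *highest-risk-first* rule always opens a waiting image of largest risk. For a better-than-chance binary device, it reads AI-positive images first. It uses only the order of the risks.

Its optimality is not a matter of comparing two adjacent readings. If a high-risk image is about to arrive, a low-risk image looks attractive because it will probably free the radiologist sooner. The next theorem shows that this consideration never wins.

**Theorem 2.** *In Model II with $\mu_D\le\mu_N$, highest-risk-first minimizes $X_D(T)$ in the order $\le_{\rm st}$ among all rules, for every $c$, every schedule, and every $T$.*

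We enlarge the state to a pair $(w,Q)$. The word $w$ lists images whose reading order is already committed, and may be longer than $c$. The *pool* $Q$ is the multiset of risks of the other images. We write $Q+p$ and $Q-p$ for adding and removing one element. A state is *settled* if $|w|\ge c$ or $Q=\varnothing$.

Call a function $V(w,Q)$ *good* if the following hold.

- **(G1)** $V(\cdot,Q)$ is regular for each $Q$.
- **(G2)** $V(w,Q)=V(wp,Q-p)$ if $|w|<c$ and $p=\max Q$.
- **(G3)** $V(w,Q)\le V(w,Q+0)$.
- **(G4)** The *commitment gap* $e(x)=V(wx,Q)-V(w,Q+x)$ is nonnegative and convex on $[0,1]$, and $e(1)=0$.

**Lemma 2.** *Let $\nu\ge0$ and let $V$ be good. On settled states, define $U$ by a tick, $U(\cdot,Q)=\mathcal TV(\cdot,Q)$, or by the arrival of a batch $B$, $U(w,Q)=V(w,Q+B)$. Extend $U$ to all states by (G2). Then $U$ is good.*

*Proof.* By Lemma 1, $U(\cdot,Q)$ agrees on settled states with a regular function.

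*Step 1: (R1) and (R2).* These compare states with the same pool and the same word length. Repeated use of (G2) reduces them to settled states, where they hold.

*Step 2: (G4).* If $|w|\ge c$, the states $(wx,Q)$ and $(w,Q+x)$ are settled and have the same letters being read. The gap of $U$ is then a convex combination of gaps of $V$, so (G4) holds.

For $|w|<c$, use downward induction on $|w|$. Let $e_D,e_N$ be the gaps of $U$ at $(wD,Q)$ and $(wN,Q)$. For $p>q$, their definition gives
$$
\begin{aligned}
U(wq,Q+p)-U(wp,Q+q)
={}&(p-q)\,[U(wND,Q)-U(wDN,Q)]\\
&+[\,p\,e_D(q)-q\,e_D(p)\,]\\
&+[\,(1-p)e_N(q)-(1-q)e_N(p)\,].
\end{aligned} \tag{4}
$$
The first term is nonnegative by Step 1. By induction, both gaps are nonnegative, convex, and zero at 1. Each therefore satisfies
$$0\le e(p)\le\frac{1-p}{1-q}\,e(q)\le e(q).$$
Hence the other two terms of (4) are nonnegative too.

Together with (G2), this shows that for every nonempty pool $Q'$,
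$$U(w,Q')=\min_{y\in Q'}U(wy,Q'-y).$$
Take $Q'=Q+x$. One candidate in the minimum is the affine function $U(wx,Q)$. The others are concave in $x$ by induction. So $U(w,Q+x)$ is concave and at most $U(wx,Q)$. Equality holds at $x=1$ by (G2). This proves (G4).

*Step 3: (G3) and (R4).* For $|w|\ge c$, (G3) is inherited term by term. For $|w|<c$ and $Q\ne\varnothing$, apply (G2) to both sides and use downward induction on $|w|$. For $|w|<c$ and $Q=\varnothing$, the claim is $U(w,\varnothing)\le U(wN,\varnothing)$, which is (R4) on settled states. Now (G3) and (G4) give (R4) on all states:
$$U(w,Q)\le U(w,Q+0)\le U(wN,Q).$$

*Step 4: (R3).* Write $\Phi_U(u,v;Q)$ to show the pool. If $|u|\ge c-1$ or $Q=\varnothing$, all three states involved are settled, and the inequality holds. Otherwise use downward induction on $|u|$.

If $v\ne\varnothing$, inequality (2), which is available by Step 1, reduces the claim to a longer $u$.

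If $v=\varnothing$, let $p=\max Q$. The words $uD$ and $uN$ are shorter than $c$, so (G2) applies to them. For the third word, (G4) gives $U(uND,Q)\le U(uNDp,Q-p)$. Consequently
$$\Phi_U(u,\varnothing;Q)\ge p\,\Phi_U(u,D;Q-p)+(1-p)\,\Phi_U(u,N;Q-p)\ge0,$$
by the case just treated. ∎

*Proof of Theorem 2.* Reveal to the rule all tick times in $[0,T]$, and reveal each image's status when it is opened. This only enlarges the class of rules, and highest-risk-first uses neither piece of information. Unopened images remain independent with their original risks.

Condition on the tick times. There is now a fixed finite sequence of ticks and arrival batches. Let $V_0(w,Q)$ be the expectation of $g$ applied to the total number of diseased images in $w$ and $Q$. It satisfies (G1) as in Theorem 1. It satisfies (G2) and (G3) with equality, and its commitment gap is zero. Working backward through the events, Lemma 2 produces good functions $V_1,V_2,\dots$.

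Follow any rule and evaluate $V_k$ at its state, where $k$ events remain. Opening an image cannot lower this value in conditional expectation, by (G4). Opening an image of largest risk leaves it unchanged, by (G2). Because radiologists do not idle, the state is settled before each event. The event then preserves the conditional expectation, by the definition of $V_k$.

Every rule therefore costs at least the initial value, and highest-risk-first attains it. Average over the tick times. ∎

### 3.3 Model III: interruptions, emergent images, and shifts

Emergent images preempt all others, so their number $n_{\rm em}(t)$ does not depend on the rule. They are included by taking $c(t)=(N_{\rm rad}(t)-n_{\rm em}(t))^+$. Their own reading times need not be exponential, and $X_D$ counts only non-emergent images.

**Theorem 3.** *In Model III with $\mu_D\le\mu_N$, always reading the images of highest current risk, as many as $c(t)$ permits, minimizes $X_D(T)$ in the order $\le_{\rm st}$. This holds among all rules, including those that idle, for every schedule and every $T$.*

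The proof is in Appendix A. We also call this rule highest-risk-first. When $\mu_D=\mu_N$ and the device is binary and better than chance, it is the preemptive rule in Models A–C of Thompson et al. (2023).

## 4 Time-saving effectiveness evaluation metric

For a finite set of arrivals, let $W_D$ be the expected total waiting time of diseased images divided by their expected number. Waiting includes interruptions. Following Thompson et al. (2023), put
$$\delta W_D=W_D^{\rm CADt}-W_D^{\rm FIFO}.$$
The integral $\int_0^\infty X_D(t)\,dt$ is the total waiting time of diseased images plus their total reading time. The latter does not depend on the rule. Integrating Theorems 1–3 gives the following.

**Corollary.** *Let $\mu_D\le\mu_N$. In Model I, justified interchanges give $\delta W_D\le0$. In Models II and III, highest-risk-first minimizes $\delta W_D$, and the minimum is at most zero.*

By Little's law, the same comparisons hold for long-run mean waits in stable Poisson clinics.

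We next compare devices. The ROC curve of a device gives the largest sensitivity attainable from its output at each false-positive rate, with randomization allowed.

**Theorem 4.** *Let $\mu_D\le\mu_N$, fix $\pi$, and use devices $A$ and $B$ with highest-risk-first in Model II, or both in Model III. The following are equivalent:*

1. *The ROC curve of $A$ is nowhere below that of $B$.*
2. *$X_D^A(T)\le_{\rm st}X_D^B(T)$ for all arrival times, all staffing allowed by the model, and all $T$.*

*In that case $\delta W_D^A\le\delta W_D^B$.*

*Proof.* Blackwell's (1953) theorem for two hypotheses says that statement 1 holds exactly when the output of $B$ can be simulated from that of $A$ by a randomization that does not use the status. Highest-risk-first for $B$ is then one of the rules available with $A$. Theorem 2 or 3 gives statement 2.

Conversely, suppose that $a={\rm ROC}_B(b)>{\rm ROC}_A(b)$. Let $n$ images arrive at time 0 to one radiologist. In both models they are read without interruption in order of risk. Put
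$$T=n\,[\pi a/\mu_D+(1-\pi)b/\mu_N].$$
By the law of large numbers, the fractions of non-diseased and diseased images finished at $T$ tend to $(b,a)$ under $B$. Under $A$ they tend to a point $(b',a')$ with the same total reading time and with $a'\le{\rm ROC}_A(b')$. If $a'\ge a$, then $b'\le b$, and so $a'\le{\rm ROC}_A(b)<a$, a contradiction. Thus $a'<a$, and statement 2 fails for large $n$. ∎

Under these assumptions, raising the sensitivity or specificity of a better-than-chance binary device never reduces the time saved. A standalone study that establishes ROC dominance ranks two devices for all clinics in the model.

## 5 Results and Discussion

The condition $\mu_D\le\mu_N$ may look backward. If diseased images are both more urgent and quicker to read, single-server intuition gives two reasons to read them first. Yet the guarantee fails in precisely this case.

**Theorem 5.** *Let $\mu_D>\mu_N$, and fix a better-than-chance binary device with ${\rm Se}<1$. For every $K$ there are a fixed number of radiologists and a finite deterministic set of arrival times for which*
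$$W_D^{\rm CADt}>K\,W_D^{\rm FIFO}.$$
*Here AI-positive images have priority, each class is read in FIFO order, and the priority may be preemptive or non-preemptive.*

The proof is in Appendix B. Triage postpones long readings, so radiologists idle sooner and more work remains. A later stream of arrivals, which FIFO just manages, turns that work into a lasting backlog. The false negatives wait in it.

Combining Theorems 2 and 5 gives an exact criterion. Non-preemptive use of such a device has $\delta W_D\le0$ for every arrival pattern and every fixed number of radiologists **if and only if $\mu_D\le\mu_N$**.

Interruptions need a separate condition. When $\mu_D<\mu_N$, a long unfinished reading is itself evidence of disease. In Model I, define the *$\tau$-rule* as follows. An AI-positive arrival moves forward until it meets an image that is AI-positive or has been read for longer than $\tau$. Thus $\tau=0$ is non-preemptive priority, and $\tau=\infty$ is the discipline of Thompson et al. (2023).

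**Theorem 6.** *Let $\mu_D<\mu_N$, and fix a better-than-chance binary device with ${\rm Se},{\rm Sp}<1$. The $\tau$-rule has $\delta W_D\le0$ for every $c$ and every finite set of arrival times if and only if*
$$\tau\le\tau^*=\frac1{\mu_N-\mu_D}\,\ln\frac{{\rm Se}\cdot{\rm Sp}}{(1-{\rm Se})(1-{\rm Sp})}.$$

*Proof.* By (1), an AI-negative image that has been read for a time $y$ has current risk at most PPV exactly when $y\le\tau^*$. If $\tau\le\tau^*$, every interchange is justified and Theorem 1 applies.

If $\tau>\tau^*$, take one radiologist and two images, arriving at times 0 and $y\in(\tau^*,\tau)$. The rule differs from FIFO only when the first image is AI-negative and unfinished and the second is AI-positive. This event has positive probability. On it, the first image has current risk $q>{\rm PPV}$. The interchange increases the expected total wait of diseased images by $(q-{\rm PPV})/\mu_N$. ∎

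For example, take ${\rm Se}=0.95$, ${\rm Sp}=0.89$, and mean reading times of 10 minutes for diseased and 5 minutes for non-diseased images. Then $\tau^*\approx50$ minutes, so the guarantee requires protecting only unusually long readings.

These results have limits. They use exponential reading times that depend on the image only through its status. Theorems 1 and 2 use constant staffing, and Theorem 2 excludes deliberate idling. Theorem 5 uses a large clinic with specially chosen arrivals. It leaves open whether non-preemptive triage can be harmful with $\mu_D>\mu_N$, several radiologists, and stationary Poisson arrivals.

## 6 Conclusion

With exponential reading times, the comparison of two means decides whether triage has a guarantee that holds for all arrival patterns. If diseased images take at least as long to read, highest-risk-first is optimal among non-idling, non-preemptive rules for any fixed number of radiologists, and ROC dominance carries over to time saved. If they take less time, a better-than-chance device with any false negatives can make diseased patients wait arbitrarily many times longer in a suitably chosen clinic. Other reading-time distributions and diseases of unequal urgency remain to be studied.

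## Appendix A: Proof of Theorem 3

As in Weber (1982), we compare the marginal values of serving two jobs and use log-convexity. Assume first that all risks lie in $(0,1)$.

**The value function.** Describe the unfinished images by their current log-odds $x=(x_1,\dots,x_n)$, and write $x-i$ for deletion of coordinate $i$. Put
$$f(\xi)=\mu_N+\mu_De^{\xi},\qquad f_i=f(x_i).$$
Reading image $i$ raises $x_i$ at speed $\nu$. Its remaining reading time has density $e^{-\mu_Nr}f(x_i+\nu r)/(1+e^{x_i})$.

Cut $[0,T]$ at arrivals and staffing changes. On one piece, let $c$ be the staffing and $s$ the time left in the piece. Let $J(s,x)$ be the cost of highest-risk-first multiplied by $\prod_i(1+e^{x_i})$. Let $S$ index the $\min(c,n)$ largest coordinates, and put $x^r=x+\nu r\mathbf 1_S$. Reading preserves the order of the coordinates. Conditioning on the first completion gives
$$J(s,x)=e^{-|S|\mu_Ns}J(0,x^s)+\sum_{l\in S}\int_0^se^{-|S|\mu_Nr}f(x^r_l)\,J(s-r,x^r-l)\,dr. \tag{5}$$
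An arrival with log-odds $b$ replaces $J(x)$ by $J(x,b)/(1+e^b)$. At time $T$,
$$J(x)=\sum_{A\subseteq\{1,\dots,n\}}g(|A|)\exp\Big(\sum_{i\in A}x_i\Big).$$
By induction, $J$ is continuous and symmetric in $x$, and is an exponential polynomial on each cell of a finite hyperplane arrangement. These properties survive both fixing a coordinate and integrating as in (5). In particular, $J$ is locally Lipschitz.

**The inductive claim.** Define
$$M_iJ=\mu_NJ-\nu\,\partial_iJ-f_iJ(x-i).$$
Add a dummy index $*$, with $x_*=-\infty$ and $M_*=0$. Put
$$\Delta_{ik}=(M_i-M_k)J,\qquad G_{ik}=\Delta_{ik}/f_i.$$
We claim that
$$G_{ik}\ge0\quad\text{and}\quad\partial_iG_{ik}\ge0\qquad\text{on }\{x_i>x_k\}, \tag{6}$$
in the sense of distributions. Only derivatives in $x_i$ and $x_k$ occur. By continuity of $J$, (6) therefore persists when $s$ or any other coordinate is fixed. In particular, arrivals preserve it.

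At time $T$, direct calculation gives $\Delta_{ik}=C(e^{x_i}-e^{x_k})$, where $C\ge0$ does not depend on $x_i$. So (6) holds there. We propagate it through one piece by induction on $n$.

Work in a region where the order of the coordinates is fixed. Let $z$ index the largest coordinate outside $S$, with $z=*$ if there is none. Equation (5) says that $\partial_sJ=-\sum_{l\in S}M_lJ$. Equivalently,
$$\mathcal DJ=\sum_{l\in S}f_lJ(x-l),\qquad \mathcal D=\partial_s+\sum_{l\in S}(\mu_N-\nu\partial_l).$$
Use this equation at $x$ and at $x-i$, where $z$ replaces $i$ if $i\in S$. The result is
$$\mathcal DM_iJ=\sum_{l\in S\setminus\{i\}}f_l\,(M_iJ)(x-l)+\mathbf 1_{\{i\in S\}}f_i\,(M_zJ)(x-i).$$
Subtracting the same identity for $k$ gives $\mathcal D\Delta_{ik}=f_iR$, where
$$
R=\sum_{l\in S\setminus\{i,k\}}f_l\,G_{ik}(x-l)+
\begin{cases}
0,&i,k\notin S,\\
\Delta_{zk}(x-i),&i\in S,\ k\notin S,\\
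f_k\,[G_{iz}(x-k)-G_{kz}(x-i)],&i,k\in S.
\end{cases}
$$
By (6) for $n-1$ images, $R$ is nonnegative and nondecreasing in $x_i$. In the last case, the states $x-k$ and $x-i$ differ only in that one coordinate is $x_i$ rather than $x_k$, and $x_i>x_k>x_z$.

Integration along the direction of $\mathcal D$ gives, almost everywhere,
$$G_{ik}(s,x)=e^{-|S|\mu_Ns}\frac{f(x_i^s)}{f(x_i)}G_{ik}(0,x^s)+\int_0^se^{-|S|\mu_Nr}\frac{f(x_i^r)}{f(x_i)}R(s-r,x^r)\,dr.$$
Since $f$ is log-convex and $\nu\ge0$, the ratios are nondecreasing in $x_i$. Thus (6) holds inside each region of fixed order.

It remains to let $x_i$ cross another coordinate $x_l>x_k$. At a generic point of this boundary, $M_kJ$ is continuous, because it involves only a tangential derivative. By symmetry, the limit of $M_iJ$ from below equals the limit of $M_lJ$ from above. The jump of $\Delta_{ik}$ is therefore the limit of $\Delta_{il}$ from above, which is nonnegative. This proves (6).

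**Optimality.** By (6), the quantities $M_iJ$ are nonnegative and ordered like the $x_i$. For every set $S'$ with $|S'|\le c$, it follows that
$$\partial_sJ+\sum_{l\in S'}M_lJ\le0\quad\text{almost everywhere}.$$
Integrate along the path obtained by reading $S'$. The result says that reading $S'$ for a chosen time or until a completion, and then using highest-risk-first, costs at least as much as using highest-risk-first at once. It holds for almost every starting point, and hence for all by continuity. Apply it successively to the decisions of any rule, and use bounded convergence.

Finally, approximate risks 0 and 1 from inside $(0,1)$. The cost of a fixed rule is continuous in the risks. For a close enough approximation, highest-risk-first on $[0,T]$ is unchanged, apart from immaterial ties between images of the same known status. ∎

## Appendix B: Proof of Theorem 5

Put $p=1-{\rm NPV}\in(0,\pi)$ and $\bar\mu=\pi\mu_D+(1-\pi)\mu_N$. Give the same images and reading times to three clinics: FIFO, CADt, and one with unlimited radiologists. Let $Z^F(t)$, $Z^C(t)$, and $Z^\infty(t)$ be their total remaining reading times. Both $Z^F$ and $Z^C$ are at least $Z^\infty$. All limits are as $c\to\infty$.

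**Step 1: triage leaves extra work.** Let $\lfloor(1+\varepsilon)c\rfloor$ images arrive at time 0, with $\varepsilon$ small. With probability tending to one, more than $\varepsilon c$ are AI-negative, and the diseased fraction is within $\varepsilon$ of $\pi$. The images that wait then have risk $p$ under CADt. Under FIFO, ignoring the outputs, they have risk $\pi$. No reading is interrupted before further arrivals.

While an image is waiting, the images being read comprise all but at most $\varepsilon c$ of the batch. The total completion rate is thus $c\bar\mu(1+O(\varepsilon))$ on the event above, and is always at least $c\mu_N$. In either clinic, the opening time $b_j$ of the $j$th waiting image satisfies
$$\mathbb Eb_j=\frac{j}{c\bar\mu}(1+O(\varepsilon))+o(1),\qquad \mathbb Eb_j^2=O(\varepsilon^2).$$
Given its risk $r$, an image's status and reading time are independent of its opening time $b$. Its contribution to $\mathbb E[Z(1)-Z^\infty(1)]$, given $b$, is
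$$b\,[re^{-\mu_D}+(1-r)e^{-\mu_N}]+O(b^2).$$
Summing over the waiting images,
$$\frac{\mathbb E[Z^C(1)-Z^F(1)]}{c}=\frac{\varepsilon^2}{2\bar\mu}(\pi-p)(e^{-\mu_N}-e^{-\mu_D})+O(\varepsilon^3)+o(1).$$
The leading term is positive. Fix $\varepsilon<1$ small enough, and $\gamma>0$, so that the left side is at least $2\gamma$ for large $c$.

**Step 2: arrivals that FIFO just manages.** We use the law of large numbers of Kurtz (1970): a density-dependent Markov chain with Lipschitz rates converges in probability, uniformly on bounded intervals, to the solution of its drift equation. Apply it before and after the initial FIFO queue empties. At time 1, the FIFO counts of diseased and non-diseased images, divided by $c$, converge to constants $d_1,n_1$. For small $\varepsilon$ we have $d_1+n_1<1$.

Given $H\ge1$, choose $0<\eta<1-d_1-n_1$ with $\eta H\le\gamma/2$. At time 1 add $\lfloor(1-\eta-d_1-n_1)c\rfloor$ images. Starting from the resulting limiting proportions, solve
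$$d'=\pi\lambda-\mu_Dd,\qquad n'=(1-\pi)\lambda-\mu_Nn,\qquad \lambda=\mu_Dd+\mu_Nn.$$
Then $d+n=1-\eta$ throughout. For $t\le1+H$, let the number of arrivals in $(1,t]$ be $\lfloor c\int_1^t\lambda\rfloor$. There are at most $(3+\mu_D)cH$ images in all.

Images that do not wait finish independently. By the law of large numbers, FIFO therefore holds $(1-\eta)c+o(c)$ images throughout $[1,1+H]$, with probability tending to one. On this event only the first batch waits. Off it, each wait is at most the total reading time divided by $c$, which is bounded in $L^2$. The expected total FIFO wait is thus at most $\varepsilon^2c/\mu_N+o(c)$. For large $c$,
$$\mathbb E[\text{total FIFO wait}]\le c/\mu_N. \tag{7}$$

**Step 3: the extra work persists.** During $[1,t]$, FIFO performs $(1-\eta)c(t-1)+o(c)$ work in expectation. The CADt clinic performs at most $c(t-1)$. Hence, for large $c$,
$$\mathbb E[Z^C(t)-Z^\infty(t)]\ge\mathbb E[Z^C(t)-Z^F(t)]\ge\gamma c\qquad(1\le t\le1+H).$$

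Consider an image with reading time $\sigma$ and remaining reading time $r(t)$ under CADt. Up to time $1+H$, the integral of $r$ over periods when it is being read is $[\sigma^2-r(1+H)^2]/2$. This is at most the corresponding integral in the unlimited clinic. Therefore
$$\int_0^{1+H}(Z^C-Z^\infty)\,dt\le\sum_i\int_0^{1+H}r_i(t)\,\mathbf 1_{\{i\text{ waits at }t\}}\,dt.$$
Given the observed history, each remaining reading time has mean at most $1/\mu_N$. So
$$\mathbb E[\text{total CADt wait in }[0,1+H]]\ge\mu_N\gamma cH. \tag{8}$$

**Step 4: diseased images bear a fixed share.** Without preemption, every waiting image has risk at least $p$. Diseased images then account for at least a fraction $p$ of the expected wait in (8).

With preemption, call an image *old* once it has been read for longer than $y$. We show that old images account for little of (8).

AI-positive images form their own FIFO queue. Deleting images from a multi-server FIFO queue makes no remaining image finish later, by monotonicity of the recursion of Kiefer and Wolfowitz (1955). So no more AI-positive images are present under CADt than under FIFO. Under FIFO, each image present is independently positive with conditional probability at most Se. Put $\kappa=(1-{\rm Se})/2$. At each $t\in[1,1+H]$, with probability tending to one, at most $(1-\kappa)c$ positive images are present.

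Positive images are never interrupted, and at most $c$ negative images are partly read at any time. Suppose that an old image waits while at most $(1-\kappa)c$ positives are present. Then at least $\kappa c$ negatives ahead of it are being read. Each has been read whenever the waiting image was, so each is old. The number of old images waiting is thus at most $1/\kappa$ times the number being read.

No old image waits before time 1. The expected wait accrued by old images in $[0,1+H]$ is consequently at most
$$\frac1\kappa\,\mathbb E\sum_i(\sigma_i-y)^++o(c)\le\frac{(3+\mu_D)cH\,e^{-\mu_Ny}}{\kappa\mu_N}+o(c).$$
Choose $y$, independently of $H$, so that this is at most $\mu_N\gamma cH/2$ for large $c$. By (1), every image that is not old has current risk at least some $p_0\in(0,p]$, also independent of $H$.

Under either discipline, the expected total wait of diseased images is therefore at least $p_0\mu_N\gamma cH/2$. Comparison with (7) gives
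$$\frac{W_D^{\rm CADt}}{W_D^{\rm FIFO}}\ge\frac{p_0\mu_N^2\gamma}{2}\,H.$$
Choose $H$ so that the right side exceeds $K$, and then choose $c$ large. ∎
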